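# The Price of a Hidden Offset in Cell-by-Cell Rewritable Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rewrites applied to a memory cell reveal its unknown offset, so one expects the offset to cost nothing when many rewrites are allowed. We determine when this is true for controllers that program each cell using only that cell's outputs. Suppose that the write noise is log-concave, the stimuli range over a compact set with at least two points, and the offset has an almost everywhere positive density. As the average number of writes $\kappa$ grows, the capacity approaches the no-state capacity if and only if the noise is uniform and the set of reachable outputs tiles the line by translations. In particular, the peak-limited AWGN channel with a Gaussian offset stays bounded away from its no-state capacity. The second result concerns stimuli in $[0,1]$, uniform noise of width $a$, and any almost everywhere continuous offset density. For this channel the gap is $\left(\frac{a}{2(1+a)}+o(1)\right)\frac{\ln\kappa}{\kappa}$ nats.

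## I. Introduction

Nonvolatile memory cells are programmed by writing, reading the result, and writing again until the result is acceptable. The rewritable channel of [2] describes how the amount of stored information grows with the number of attempts. It was studied further in [3]–[5] for analog cells and in [6], [7] for discrete cells.

Venkataramanan, Tatikonda, Lastras-Montaño and Franceschini [1] added a hidden state to account for variation between cells. In their additive model, the $k$th write on a cell produces

$$Y_k=X_k+S+W_k. \tag{1}$$

The state $S$ has density $\pi$, is the same for every write, and is given to neither the controller nor the reader. The noise variables $W_k$ are i.i.d. with density $f$ and independent of $S$. We assume throughout that $f$ is log-concave and that the stimuli $X_k$ lie in a compact set $\mathcal X\subset\mathbb R$ with at least two points. This covers two examples from [1]:

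1. *Uniform noise channel*: $\mathcal X=[0,1]$, the noise is uniform with width $a$, and $S$ is uniform on $[0,B]$.
2. *Peak-limited AWGN channel*: $\mathcal X$ is an interval, and the noise and the state are Gaussian.

A *strategy* specifies a stimulus $X_k$ and an acceptance set $A_k$ as measurable functions of $Y_1,\dots,Y_{k-1}$. Writing stops at the first time $\tau$ with $Y_\tau\in A_\tau$, and the cell stores $Y=Y_\tau$. The message selects a strategy for each cell. The capacity at average cost $\kappa$ is

$$C(\kappa)=\sup_{U:\ \mathbb E\tau\le\kappa} I(U;Y), \tag{2}$$

where $U$ is a random strategy, independent of the state and the noise. The capacity formula in [1] is (2) restricted to a fixed target region, $A_k\equiv T$. Our upper bounds allow all strategies and our codes use fixed targets, so the results hold under either definition. The Gelfand–Pinsker encoder of [1, Sec. II] probes the whole array before choosing its strategies. Such encoders lie outside (2), and our upper bounds do not apply to them.

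The benchmark is the capacity $C_0(\kappa)$ with $S=0$. Let

$$F(y)=\max_{x\in\mathcal X}f(y-x),\qquad \Gamma=\int F(y)\,dy. \tag{3}$$

Then $C_0(\kappa)\le\ln(\Gamma\kappa)$ [3], [4], and the difference vanishes as $\kappa\to\infty$ (see the remark in Section II). We therefore measure the price of the hidden state by

$$G(\kappa)=\ln(\Gamma\kappa)-C(\kappa), \tag{4}$$

and call the state *free* if $G(\kappa)\to0$.

A vanishing fraction of the writes is enough to estimate $S$ accurately. On this ground, the authors of [1] expected the state to be free. They proved it for the uniform noise channel with $B<a$, using targets that pair a piece of the left edge of the output range with a piece of the right edge. They left upper bounds open. We ask which property of a cell makes its state free, and what price remains when it is.

The paper has two main results.

1. In Section III we consider states with an almost everywhere positive density. Such a state is free exactly when the noise is uniform and the reachable outputs tile the line. The pairing of edges in [1] is the simplest instance of a tiling. For the peak-limited AWGN channel, the state is not free.
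2. In Section IV we take $\mathcal X=[0,1]$, uniform noise, and an almost everywhere continuous state density. The state then costs the equivalent of $\left(\frac{a}{2(1+a)}+o(1)\right)\ln\kappa$ writes per cell. This is half the overhead of the scheme in [1], and no strategy does better.

To our knowledge, these are the first upper bounds for these channels that fall below the no-state capacity.

The closest work outside rewritable storage concerns interference known causally at the transmitter [8]. Periodic targets are related to the lattice strategies of [9]. Farmanbar and Khandani [10] showed that such interference costs nothing on a noiseless discrete channel whose inputs form an arithmetic progression, and that other input sets can incur a loss. Our second converse uses Le Cam's two-point method, in the spirit of logarithmic regret bounds [11].

*Notation*: Information is measured in nats, and $|A|$ is the Lebesgue measure of $A$. We use the upper semicontinuous version of $f$. Translating the noise does not change the capacity, so uniform noise is always taken on $[0,a]$. In that case $[s+x,\,s+x+a]$ is called the *window* of stimulus $x$ in state $s$.

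## II. Upper Bound on the Rewrite Capacity

Both converses start from a bound that assigns a loss to each pair of strategy and state. Fix $U$ with $\mathbb E\tau\le\kappa$. Let $m=m(u,s)=\mathbb E[\tau\mid U=u,S=s]$, which is finite almost surely. Given $(u,s)$, the stored value has density

$$p_{u,s}(y)=\mathbb E\Big[\sum_{k\le\tau}\mathbf 1\{y\in A_k\}\,f(y-X_k-s)\ \Big|\ u,s\Big]\le m\,F(y-s). \tag{5}$$

Define the probability densities

$$p_u(y)=\int p_{u,s}(y)\pi(s)\,ds,\qquad q(y)=\frac1\Gamma\int F(y-s)\pi(s)\,ds.$$

The density $q$ is continuous, and $p_u$ vanishes wherever $q$ does. Let $\mu_u$ be the measure with density $p_u/(\Gamma q)$, taken to be zero where $q=0$. It can be viewed as a magnified copy of the target region of $u$. Let $r_{u,s}(y)$ be the density of $F(y-s)\mu_u(dy)$. Then

$$\iint r_{u,s}(y)\,\pi(s)\,ds\,dy=\Gamma\int q\,d\mu_u=1. \tag{6}$$

Writing $p=p_{u,s}$ and $r=r_{u,s}$, define the *loss*

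$$\ell(u,s)=\Big(\frac m\kappa-1-\ln\frac m\kappa\Big)+\int p\ln\frac{mF(y-s)}{p}\,dy+\int\Big(p\ln\frac pr-p+r\Big)dy, \tag{7}$$

with $\ell=\infty$ if $m=\infty$. All three terms are nonnegative. The first charges for spending writes unevenly. The second charges for poorly aimed writes. The third charges for what the strategy reveals about the state once $Y$ is known.

**Proposition 1.** *If $\mathbb E\tau\le\kappa$, then*

$$\ln(\Gamma\kappa)-I(U;Y)\ \ge\ \mathbb E\,\ell(U,S)+D(P_Y\|q). \tag{8}$$

*Proof:* Almost surely,

$$\ln\frac\kappa m+\ln\frac{mF(Y-S)}{p_{U,S}(Y)}+\ln\frac{p_{U,S}(Y)}{r_{U,S}(Y)}+\ln\frac{p_U(Y)}{q(Y)}=\ln(\Gamma\kappa).$$

Since $\ln t\ge1-1/t$, each summand has an integrable negative part. We may therefore take expectations term by term. The first summand has mean at least that of the first term of (7), because $\mathbb Em\le\kappa$. The next two have the same means as the remaining terms of (7), by (6). The last has mean $I(U;Y)+D(P_Y\|q)$. ∎

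To quantify poor aim, let

$$\omega_{u,s}(x)=\int\Big(1-\frac{f(y-x-s)}{F(y-s)}\Big)p_{u,s}(y)\,dy.$$

For uniform noise, this is the probability that the stored value lies outside the window of $x$.

**Lemma 1.** *Whenever $m<\infty$,*

$$\mathbb E\Big[\sum_{k\le\tau}\omega_{u,s}(X_k)\ \Big|\ u,s\Big]\le m\,\ell(u,s). \tag{9}$$

*If $\ell(u,s)\le\delta^2$ with $0<\delta\le1/10$, then:*

1. $|m/\kappa-1|\le2\delta$.
2. $\int|p-r|\,dy\le3\delta$, *and hence* $\big|\int F(y-s)\,\mu_u(dy)-1\big|\le3\delta$.
3. *Some $x\in\mathcal X$ satisfies* $\int[F(y-s)-f(y-x-s)]\,\mu_u(dy)\le4\delta$.
4. $\Pr\big(p(Y)<mF(Y-s)/2\ \big|\ u,s\big)\le2\delta^2$.

*Proof:* The second term of (7) is at least $\int p\,\big(1-\frac{p}{mF(y-s)}\big)dy$. By (5),

$$m-\frac{p(y)}{F(y-s)}\ge\mathbb E\Big[\sum_{k\le\tau}\Big(1-\frac{f(y-X_k-s)}{F(y-s)}\Big)\ \Big|\ u,s\Big].$$

Integrating against $p$ gives (9).

Part 1 holds because the convex function $t-1-\ln t$ exceeds $\delta^2$ at $t=1\pm2\delta$. For part 2, the inequality $p\ln(p/r)-p+r\ge(\sqrt p-\sqrt r)^2$ gives $\|\sqrt p-\sqrt r\|_2\le\delta$. Cauchy–Schwarz then gives $\int|p-r|\le\delta(2+\delta)$.

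By (9), some $x$ has $\omega_{u,s}(x)\le\delta^2$. Replacing $p$ by $r$ in the definition of $\omega_{u,s}(x)$ adds at most $3\delta$, which proves part 3. Part 4 is Markov's inequality applied to the nonnegative variable $\ln\big(mF(Y-s)/p(Y)\big)$. ∎

*Remark*: Without state, $\ln(\Gamma\kappa)$ is asymptotically attained. Take a countable dense subset of $\mathcal X$ that contains every point of $\mathcal X$ which is not a two-sided limit point. Since $f$ is continuous from at least one side everywhere, the supremum of $f(y-x)$ over this subset is $F(y)$. Hence some finite subset, of size $n$ say, has $\int\max_xf(y-x)\,dy\ge\Gamma-\epsilon$. Partition the line according to the maximizing $x$, and cut each part into sets that this $x$ hits with probability $1/\kappa$. This gives at least $(\Gamma-\epsilon)\kappa-n$ disjoint targets, each of cost $\kappa$.

## III. Channels Whose Hidden State Is Free

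### A. The AWGN channel

We begin with an informal account of the obstruction. By Lemma 1, a strategy without loss must satisfy two conditions in every state $s$. The weight $\int F(y-s)\mu_u(dy)$ must equal one, and a single stimulus must be the best choice for all points of the target.

With Gaussian noise, any two distinct points prefer different stimuli in some state. The target must therefore shrink to a single point $y$. But then $F(y-s)$ varies with $s$, and the first condition fails. Accurate estimation of $S$ does not remove this conflict.

### B. The general criterion

For uniform noise, let $K=\mathcal X+[0,a]$ be the set of outputs reachable in state $0$. It is a finite union of disjoint closed intervals, each of length at least $a$. We have $F=\mathbf 1_K/a$ and $\Gamma=|K|/a$. We say that $K$ *tiles* if there is a countable set $\Lambda$ with $\sum_{\lambda\in\Lambda}\mathbf 1_K(y-\lambda)=1$ for almost every $y$.

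**Theorem 1.** *Let $f$ be log-concave, let $\mathcal X$ be compact with at least two points, and let $\pi>0$ almost everywhere. If the noise is uniform and $K$ tiles, then $G(\kappa)=O(\kappa^{-1/2})$. In every other case, $\liminf_{\kappa\to\infty}G(\kappa)>0$.*

The first assertion is Proposition 2 below. The second is proved in the Appendix.

**Corollary 1.** *Let $S$ be Gaussian with positive variance.*

1. *For the peak-limited AWGN channel, $\liminf_{\kappa\to\infty}\,[C_0(\kappa)-C(\kappa)]>0$.*
2. *With uniform noise and $\mathcal X=\{0,d\}$, $d>0$, the state is free if and only if $d\le a$ or $d/a$ is an integer.*

*Proof:* Part 1 is immediate. In part 2, $K$ is an interval when $d\le a$. When $d>a$, a tiling must fill the gap $(a,d)$ with whole intervals of length $a$, so $d/a$ is an integer. Conversely, if $d=ka$, take $\Lambda=\{0,a,\dots,(k-1)a\}+2ka\mathbb Z$. ∎

*Remark*: The positivity of $\pi$ cannot simply be dropped. Take uniform noise, $S\in[0,B]$, and $\mathcal X=\{0,d\}$ with any $d>a+B$. The reader can tell which stimulus was used. For integer $\kappa$, the controller can also place $Y\bmod a$ in one of $\kappa$ equal arcs at cost $\kappa$. This attains $\ln(2\kappa)=\ln(\Gamma\kappa)$.

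### C. Code construction from a tiling

**Proposition 2.** *If the noise is uniform and $K$ tiles, then $C(\kappa)\ge\ln(\Gamma\kappa)-O(\kappa^{-1/2})$ for every distribution of $S$.*

*Proof:* We first recall the standard fact that the translates $K-\lambda$ also tile (see [12]). They overlap only in null sets, because $|(K-\lambda)\cap(K-\lambda')|=|(K+\lambda')\cap(K+\lambda)|$. For every $v$, they cover almost all of $K+v$, because

$$\sum_\lambda|(K-\lambda)\cap(K+v)|=\sum_\lambda|(K-v)\cap(K+\lambda)|=|K|.$$

Note also that distinct points of $\Lambda$ are at least $a$ apart.

*The target regions*: For small $D$, pack $N=|K|/D-O(1)$ disjoint intervals $J$ of length $D$ into $K$. Use the targets $T_J=J+\Lambda$ with equal probability. They are disjoint up to null sets, so $I(U;Y)=\ln N$. Since the translates $K-\lambda$ tile,

$$|T_J\cap(K+s)|=D\quad\text{for every }s. \tag{10}$$

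*Encoding*: Cover $\mathcal X$ by finitely many closed intervals of length $a$, and keep the least and greatest points of $\mathcal X$ in each. This gives a finite set $\mathcal X_0$, of size $n$ say, with $\mathcal X_0+[0,a]=K$.

Make $t=\lceil D^{-1/2}\rceil$ writes with any stimulus, stopping if the target is hit. The states consistent with these outputs form an interval containing $S$. Its length $\eta$ satisfies $\eta\le a$ and $\mathbb E\eta=2a/(t+1)$. Suppose that for some $x\in\mathcal X_0$ and some $\lambda$, the window of $x$ contains $J+\lambda$ in every consistent state. Then repeat $x$ until the target is hit. Otherwise, cycle through $\mathcal X_0$.

*Analysis*: The first alternative takes at most $a/D$ further writes on average. By (10), some stimulus in $\mathcal X_0$ succeeds with probability at least $D/(an)$, so the second takes at most $an^2/D$.

The closed intervals $[S+x,S+x+a]-\lambda$, for $x\in\mathcal X_0$ and $\lambda\in\Lambda$, form a locally finite cover of the line. If none of their endpoints is within distance $\eta$ of $J$, one of them contains the $\eta$-neighborhood of $J$, and the first alternative applies. The number of endpoints within distance $a$ of $K$ is bounded uniformly in $S$. Each of them spoils $O(1+\eta/D)$ of the intervals $J$. The second alternative therefore has probability $O(D+1/t)$, and

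$$\mathbb E\tau\le t+\frac aD+O\Big(D+\frac1t\Big)\frac{an^2}{D}=\frac aD+O(D^{-1/2}).$$

Choosing $D$ to make this bound equal to $\kappa$ completes the proof. ∎

## IV. Uniform Noise Channel with Hidden State

Now let $\mathcal X=[0,1]$ and let the noise be uniform. Put $L=1+a$, so that $K=[0,L]$ and $\Gamma=L/a$. Here $C_0(\kappa)=\ln(L\kappa/a)$ exactly for all large $\kappa$ [5], so $G(\kappa)$ is the exact loss caused by the state.

**Theorem 2.** *Let $\mathcal X=[0,1]$, let the noise be uniform with width $a>0$, and let the density $\pi$ be continuous almost everywhere. As $\kappa\to\infty$,*

$$C(\kappa)=\ln\Big(\frac{1+a}{a}\,\kappa\Big)-\Big(\frac{a}{2(1+a)}+o(1)\Big)\frac{\ln\kappa}{\kappa}.$$

*Remarks*:

1. The coefficient does not depend on $\pi$. It is the same for a Gaussian state and for a state uniform on $[0,B]$ with any $B>0$.
2. With the parameters of [1, Corollary 1], Construction 2 of that paper spends $\frac aL\ln\kappa+O(1)$ extra writes. It changes edges at most once, when the outputs have proved its first choice wrong. The scheme below follows its current best guess at every write, which halves the overhead.

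We give the code here and prove the converse in the next section.

**Proposition 3.** *For this channel and every distribution of $S$,*

$$C(\kappa)\ge\ln\frac{L\kappa}{a}-\frac{a}{2L}\frac{\ln\kappa}{\kappa}-O\Big(\frac1\kappa\Big).$$

*Proof: The target regions*: Let $N$ be an integer with $D=L/N\le a/2$. Use the $N$ targets $[jD,(j+1)D)+L\mathbb Z$, $0\le j<N$, with equal probability. The rate is $\ln N$. We call the intervals that make up a target its *copies*.

*Encoding*: The first stimulus is arbitrary. Each write reveals $V_k=Y_k-X_k=S+W_k$. After $k$ writes, set

$$\hat S_k=\tfrac12\Big(\max_{i\le k}V_i+\min_{i\le k}V_i-a\Big).$$

Exactly one copy of the target has its midpoint $\hat c_k$ in $[\hat S_k,\hat S_k+L)$. The next stimulus is the point of $[0,1]$ nearest to $\hat c_k-\hat S_k-a/2$.

*Analysis*: The error $e_k=\hat S_k-S$ is that of the midrange of a uniform sample. For $d\ge0$,

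$$\Pr(e_k>d)=\Pr(e_k<-d)=\tfrac12(1-2d/a)_+^k. \tag{11}$$

Fix $S$ and the target. Let $c$ be the midpoint that lies in $[S,S+L)$, and let $z=c-S$. Then $\hat c_k=c$ exactly when $z-L<e_k\le z$. Call write $k+1$ *useful* if $\hat c_k=c$ and $|e_k|\le a/4$. Summing (11) over $k\ge1$ and counting the first write, the expected number of writes that are not useful is at most

$$2+\frac a{4z}+\frac a{4(L-z)}. \tag{12}$$

The window of a useful write contains $[c-D/2,c+D/2]\cap[S,S+L]$. There are three cases:

- If the stimulus is not clipped, the center of the window is within $a/4$ of $c$.
- If it is clipped to $0$, then $z+D/2\le a$.
- If it is clipped to $1$, then $z-D/2\ge1$.

For $z\in[D/2,L-D/2]$, each useful write thus succeeds with conditional probability $D/a$. The expected cost is at most $a/D$ plus (12).

For fixed $S$, the $N$ targets give values of $z$ spaced $D$ apart, so at most one has $\min(z,L-z)<D/2$. That target costs $O(N)$. To see this, suppose that $z<D/2$; the other end is symmetric. If $z\ge D/4$, then (12) is $O(N)$ and useful writes succeed with probability at least $D/(2a)$. If $z<D/4$, every write with $|e_k|\le a/4$ succeeds with probability at least $D/(4a)$. Indeed, such a write is either useful or has $\hat c_k=c+L$. In the latter case it applies stimulus $1$, whose window contains a length $D/2-z$ of that copy.

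Averaging over the targets gives

$$\mathbb E\tau\le\frac aD+\frac2N\sum_{j=0}^{N-1}\frac{a}{4(j+\frac12)D}+O(1)=\frac{aN}L+\frac a{2L}\ln N+O(1),$$

where the constant depends only on $a$. Take $N=\big\lfloor\frac La\big(\kappa-\frac a{2L}\ln\kappa-c_0\big)\big\rfloor$ for a sufficiently large constant $c_0$. ∎

## V. Proof of Theorem 2

It remains to prove the converse. We show that a good strategy which stores values near an edge has a threshold state. Below the threshold it must write at the left edge, and above it at the right edge. Deciding between the two then wastes a logarithmic number of writes.

For each $\kappa$, let $U$ be any random strategy with $\mathbb E\tau\le\kappa$. Since $a/(2L)<1$, we may assume that the left side of (8) is at most $\ln\kappa/\kappa$. Then

$$\mathbb E\,\ell(U,S)\le\frac{\ln\kappa}\kappa,\qquad D(P_Y\|q)\le\frac{\ln\kappa}\kappa. \tag{13}$$

Let $I$ be a closed interval of length $h<1/2$ with $\pi_I:=\inf_I\pi>0$. We will prove that

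$$\liminf_{\kappa\to\infty}\frac\kappa{\ln\kappa}\int_I\mathbb E\,\ell(U,s)\,ds\ \ge\ \frac{ah}{2L}. \tag{14}$$

This suffices. Since $\pi$ is continuous almost everywhere, its lower step functions on dyadic partitions increase to $\pi$ almost everywhere. There are therefore finite families of such intervals, with disjoint interiors, for which $\sum_I\pi_I|I|$ is arbitrarily close to $1$. Multiplying (14) by $\pi_I$, summing, and applying (8) proves the converse.

Translate the state so that $I=[0,h]$, and fix $0<\delta<\min(1/10,\,h/4,\,a/4)$. Call $u$ *regular* if $\int_I\ell(u,s)\,ds\le\kappa^{-1+\delta/2}$. By (13) and Markov's inequality, $U$ is regular with probability tending to one.

Given $u$, call $s\in I$ *good* if $\ell(u,s)\le\delta^2$. For regular $u$,

$$|\{s\in I:\ s\text{ is not good}\}|\le\delta^{-2}\kappa^{-1+\delta/2}. \tag{15}$$

In particular, for large $\kappa$, every subinterval of $I$ of length $\delta$ contains a good state. How large $\kappa$ must be, here and below, does not depend on $u$.

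### A. The threshold state

Fix a regular $u$ and put $\nu=\mu_u/a$. The restriction of $\nu$ to $[s,s+L]$ has density $r_{u,s}$. Define

$$\nu_-(s)=\nu([s,h]),\qquad\nu_+(s)=\nu([L,L+s]),$$

$$\theta=1-\nu((h,L)),\qquad v=v(u)=\nu([2\delta,h-2\delta]).$$

For $s\in I$, the window of a stimulus $x\ge1/2$ misses $[0,h]$. The window of a stimulus $x<1/2$ misses $[L,L+h]$. For good $s$, parts 2 and 3 of Lemma 1 therefore give

$$|\nu_-(s)+\nu_+(s)-\theta|\le3\delta,\qquad\min\big(\nu_-(s),\nu_+(s)\big)\le4\delta. \tag{16}$$

So the larger of the two is at least $\theta-7\delta$.

The function $\nu_--\nu_+$ is continuous and nonincreasing. It is nonnegative at $0$ and nonpositive at $h$, so it has a zero $s^*$. The larger term is $\nu_-$ to the left of $s^*$ and $\nu_+$ to the right.

Suppose that $v>13\delta$. A good state $s_1\in(0,\delta)$ gives $v\le\nu_-(s_1)\le\theta+3\delta$. We claim that $s^*\in[\delta,h-\delta]$.

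- If $s^*<\delta$, a good $s_2\in(\delta,2\delta)$ gives $v\le\nu_-(s_2)\le4\delta$.
- If $s^*>h-\delta$, a good $s_3\in(h-2\delta,h-\delta)$ gives $v\le\nu_-(s_1)-\nu_-(s_3)\le10\delta$.

Both contradict $v>13\delta$, which proves the claim.

By part 2 of Lemma 1, in a good state $s<s^*$ the stored value lies in $[0,h]$ with probability at least $\theta-10\delta\ge v-13\delta$. The same holds for $[L,L+h]$ in a good state $s>s^*$. Hence, for good $s$,

$$\omega_{u,s}(x)\ge v-13\delta\quad\text{if }\ s<s^*,\ x\ge\tfrac12\quad\text{or}\quad s>s^*,\ x<\tfrac12. \tag{17}$$

### B. Writes spent on the wrong edge

Continue to assume $v>13\delta$. Let $d\in[\kappa^{-1+\delta},\delta]$ be such that both states $s^\pm=s^*\pm d$ are good. Write $\Pr_\pm$ and $\mathbb E_\pm$ for probability and expectation given $(u,s^\pm)$. The expected numbers of writes on the wrong edge are

$$N_-=\mathbb E_-\#\{k\le\tau:X_k\ge\tfrac12\},\qquad N_+=\mathbb E_+\#\{k\le\tau:X_k<\tfrac12\}.$$

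Both $X_k$ and the event $\{\tau\ge k\}$ are determined by $V_1,\dots,V_{k-1}$, where $V_i=S+W_i$. Let $\sigma$ be the first $k$ with $V_k\notin[s^+,s^-+a]$. In either state, $\sigma$ is geometric with mean $a/(2d)$. The two laws of $(V_1,\dots,V_{k-1})$ coincide on the event $\{\sigma\ge k\}$. Therefore

$$N_-+N_+\ge\sum_k\Pr\nolimits_-(\tau\ge k,\ \sigma\ge k)=\mathbb E_-\min(\tau,\sigma)=\frac a{2d}\big(1-\Pr\nolimits_-(\tau<\sigma)\big). \tag{18}$$

The last step uses the memorylessness of $\sigma$ at the stopping time $\tau$.

Stopping before $\sigma$ is unlikely. Let $m=m(u,s^-)$ and $H=\{y:p_{u,s^-}(y)\ge m/(2a)\}$. Then $|H|\le2a/m$, so each write lands in $H$ with conditional probability at most $2/m$. By parts 1 and 4 of Lemma 1, for large $\kappa$,

$$\Pr\nolimits_-(\tau<\sigma)\le\Pr\nolimits_-(Y\notin H)+\frac2m\,\mathbb E_-\sigma\le2\delta^2+2a\kappa^{-\delta}\le\delta.$$

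Combining this with (9), (17), (18) and part 1 of Lemma 1 gives

$$\ell(u,s^*-d)+\ell(u,s^*+d)\ge\frac{(v-13\delta)(1-\delta)}{(1+2\delta)\kappa}\cdot\frac a{2d}.$$

We integrate this over $d$. By (15), the integral of $1/d$ over the admissible values is at least

$$(1-\delta)\ln\kappa+\ln\delta-\delta^{-2}\kappa^{-\delta/2}\ge(1-2\delta)\ln\kappa$$

for large $\kappa$. Thus

$$\int_I\ell(u,s)\,ds\ge\frac a2(1-5\delta)\big(v(u)-13\delta\big)\frac{\ln\kappa}\kappa. \tag{19}$$

This is trivially true when $v(u)\le13\delta$, so it holds for every regular $u$.

### C. Averaging over strategies

By the definition of $\mu_u$, we have $v(u)=\mathbb E[\psi(Y)\mid U=u]$, where $\psi=\mathbf 1_{[2\delta,h-2\delta]}/(Lq)$. On that interval, $Lq(y)=\int_{y-L}^y\pi\ge2\delta\pi_I$. Hence $\psi$ is bounded, and it does not depend on $\kappa$.

By (13) and Pinsker's inequality, $P_Y\to q$ in total variation. Since $U$ is regular with probability tending to one,

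$$\mathbb E\big[v(U)\,\mathbf 1\{U\text{ regular}\}\big]\to\int\psi\,q\,dy=\frac{h-4\delta}L.$$

Averaging (19) over regular $u$, and then letting $\delta\to0$, proves (14). ∎

## VI. Conclusion

When cells are programmed separately, learning the hidden offset is not enough to make it harmless. Under the assumptions of Theorem 1, a target must gain a reachable piece exactly when it loses another. This forces uniform noise and a tiling. For uniform noise and stimuli in $[0,1]$, the leading remaining cost is that of deciding which piece is reachable, and Theorem 2 determines it.

Several questions remain. The converse in Theorem 1 uses compactness and gives no numerical value for the AWGN gap. It also does not cover an average power constraint. For tilings other than the one in Theorem 2, the exact rate at which $G(\kappa)$ vanishes has not been determined.

## Appendix

*Proof of the second assertion of Theorem 1*: Suppose that $\liminf G(\kappa)=0$. We construct a limiting target without loss, and deduce that $f$ is uniform and $K$ tiles.

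*Step 1: The limiting target.* We claim that there is a locally finite measure $\mu$ for which the functions

$$g(z)=\int f(y-z)\,\mu(dy),\qquad\bar g(s)=\int F(y-s)\,\mu(dy)$$

satisfy, for almost every $s$,

$$\bar g(s)=1\quad\text{and}\quad g(s+x)=1\ \text{ for some }x\in\mathcal X. \tag{20}$$

By Proposition 1, there are costs $\kappa_j$ and strategies $u_j$ whose losses satisfy $\int\ell(u_j,s)\pi(s)\,ds\to0$. Since $\pi>0$ almost everywhere, we can pass to a subsequence with $\ell(u_j,s)\to0$ for all $s$ in a set $\Sigma_0$ of full Lebesgue measure. Put $\mu_j=\mu_{u_j}$. By Lemma 1, for each $s\in\Sigma_0$ there are $x_j\in\mathcal X$ with

$$\int F(y-s)\,\mu_j(dy)\to1,\qquad\int f(y-s-x_j)\,\mu_j(dy)\to1. \tag{21}$$

The function $F$ is bounded below by a positive constant on some interval, and $\Sigma_0$ is dense. So the $\mu_j$ are eventually bounded on each compact set, and a subsequence converges vaguely to a locally finite measure $\mu$.

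No weight in (21) escapes to infinity. For large $y$ we have $F(y)=f(y-\max\mathcal X)$. Log-concavity therefore gives $b>0$ and $R$ such that $F(y+t)\le e^{-bt}F(y)$ for $y\ge R$ and $t\ge0$. For $s<s'$ in $\Sigma_0$, applying (21) at $s'$ gives

$$\limsup_j\int_{y\ge s'+R}F(y-s)\,\mu_j(dy)\le e^{-b(s'-s)}.$$

Here $s'$ can be arbitrarily large. The left tail is treated in the same way.

Fix $s\in\Sigma_0$ and pass to a further subsequence with $x_j\to x\in\mathcal X$. The translates of $\mu_j$ by $-s-x_j$ converge vaguely to the translate of $\mu$ by $-s-x$. Since $f$ is bounded and upper semicontinuous, (21) and the tail bound give $g(s+x)\ge1$. Thus $\bar g(s)\ge g(s+x)\ge1$.

On the other hand, $q$ is continuous and nonnegative, so (6) gives

$$\int\bar g\,\pi\,ds=\Gamma\int q\,d\mu\le\liminf_j\Gamma\int q\,d\mu_j=1.$$

Hence $\bar g=1$ almost everywhere, which proves (20).

Let $\Sigma$ be the set on which (20) holds. Since $f(\cdot-x)\le F$, for $s\in\Sigma$ and $x\in\mathcal X$ we have

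$$g(s+x)=1\quad\Longrightarrow\quad f(y-s-x)=F(y-s)\ \text{ for }\mu\text{-almost every }y. \tag{22}$$

Fix a point $y_0$ in the support of $\mu$.

*Step 2: The noise is uniform.* Let $(\alpha,\beta)$ be the interior of the support of $f$, possibly unbounded. On this interval $f$ is positive and continuous. It is strictly increasing on an open *rising flank*, then equal to its maximum, and then strictly decreasing on an open *falling flank*. Suppose that $f$ is not uniform, so that at least one flank is nonempty. We distinguish two cases.

*Case 1: Some $x,x'\in\mathcal X$ satisfy $0<|x-x'|<\beta-\alpha$.*

We first show that

$$g(y_0-w)=1\quad\text{for almost every }w\text{ in a flank}. \tag{23}$$

Let $w$ be in the falling flank, let $\bar x=\max\mathcal X$, and suppose that $s=y_0-w-\bar x\in\Sigma$. For all $y$ near $y_0$, the unique maximizer of $f(y-s-\cdot)$ on $\mathcal X$ is $\bar x$. Every neighborhood of $y_0$ has positive $\mu$-measure. By (22), the stimulus in (20) must be $\bar x$, so $g(y_0-w)=1$. For the rising flank, use $\min\mathcal X$.

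Next let $d=|x-x'|$. The identity $f(w)=f(w+d)$ cannot hold on all of $(\alpha,\beta-d)$. If it did and the rising flank were nonempty, $f(\cdot+d)$ would be strictly increasing on an initial subinterval. For $w$ in that subinterval, both $w$ and $w+d$ would lie in the rising flank, giving $f(w)<f(w+d)$. A nonempty falling flank is excluded symmetrically.

After exchanging $x$ and $x'$ if necessary, there is thus a nonempty open set of $w$ such that $w$ and $w+x-x'$ lie in $(\alpha,\beta)$ and

$$f(w)<f(w+x-x'). \tag{24}$$

Every such $w$ lies in a flank. By (23), we can choose one for which $z=y_0-w$ satisfies $g(z)=1$ and $z-x\in\Sigma$. Applying (22) with $s=z-x$ gives

$$f(y-z)=F(y-z+x)\ge f(y-z+x-x')\quad\text{for }\mu\text{-almost every }y.$$

By (24) and continuity, this fails throughout a neighborhood of $y_0$, a contradiction.

*Case 2: Distinct points of $\mathcal X$ are at least $\beta-\alpha$ apart.*

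Now $f$ has bounded support and $\mathcal X$ is finite. Moreover $F(y)=\sum_xf(y-x)$ except at finitely many $y$. Since $\mu$ has at most countably many atoms, $\bar g(s)=\sum_xg(s+x)$ for almost every $s$. By (20), one term equals $1$ and the others vanish. Hence $g\in\{0,1\}$ almost everywhere. Since $\mathcal X$ has at least two points, $g(z_0)=0$ for some $z_0$.

Suppose that the falling flank is nonempty; the other case is symmetric. The interval $(z_0+\alpha,z_0+\beta)$ has no $\mu$-mass. The support of $\mu$ is unbounded in both directions, because $\bar g=1$ almost everywhere and $F$ has bounded support. Let $y_1$ be its least point in $[z_0+\beta,\infty)$. For $z$ slightly larger than $y_1-\beta$,

$$g(z)=\int_{[y_1,\,z+\beta]}f(y-z)\,\mu(dy).$$

The domain of integration has positive measure and grows with $z$. The integrand increases strictly with $z$, since $y-z$ lies in the falling flank or equals $\beta$. So $g$ is strictly increasing on an interval. This contradicts $g\in\{0,1\}$ almost everywhere.

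Both cases are impossible, so $f$ is uniform.

*Step 3: The set $K$ tiles.* If $K$ is an interval, there is nothing to prove. Otherwise let $\nu=\mu/a$. By (20), for almost every $s$ we have $\nu(K+s)=1$, and all of this mass lies in a single window. A window is contained in one component of $K+s$.

Let $Q$ be a component of $K$, of length $\rho$. Then $\nu(Q+s)\in\{0,1\}$ for almost every $s$. The value $0$ occurs, because $y_0$ is interior to another component of $K+s$ for an interval of states $s$.

Let $\Phi$ be a right-continuous distribution function of $\nu$. Then $\Phi(y+\rho)-\Phi(y)\in\{0,1\}$ for almost every $y$, and by right-continuity for every $y$. Thus $\Phi$ modulo $1$ has period $\rho$. Since the value $0$ occurs, $\Phi$ is constant on some interval of length $\rho$. It follows that $\Phi$ modulo $1$ is constant everywhere.

So $\nu$ is a sum of unit point masses on a discrete set $\Lambda$. The identity $\nu(K+s)=1$ now reads

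$$\sum_{\lambda\in\Lambda}\mathbf 1_K(\lambda-s)=1\quad\text{for almost every }s.$$

Hence the translates $K-\lambda$ tile the line. ∎
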